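# The Price of a Frozen Encoder in Multi-task Offline Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer in multitask offline reinforcement learning when the optimal action-value functions share a linear representation. Manda and Bharadwaj (2025) freeze an encoder learned upstream, fit a linear decoder downstream, and state an error bound polynomial in the horizon $H$. We ask what this pipeline can achieve with the best possible encoder and unlimited upstream data. Its *price* is the least $C$ such that an encoder of dimension at most $C$ gives error $C/\sqrt n$ from $n$ downstream trajectories. We construct tasks in one known environment, satisfying exact realizability and all-policy concentrability, whose price is $\exp(\Omega(H^{1/3}))$. A learner with access to the individual rewards solves the same tasks with a polynomial constant. The environment mixes in two steps, and the exponent $1/3$ is optimal for every fixed mixing time of at least two. With one-step mixing the price is polynomial. With no mixing assumption it is at most $\exp(\tilde O(\sqrt H))$.

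## 1 Introduction

Offline datasets often record many tasks in one environment. A natural way to reuse them is to learn an encoder from all tasks, freeze it, and train only a linear decoder when another task arrives.

Manda and Bharadwaj (2025) analyze this pipeline for Multitask Fitted Q-Iteration (Borsa et al., 2016). They assume that every optimal Q-function is linear in a shared encoder and that the data have concentrability coefficient $\lambda$. Their Theorem 2 bounds the downstream error by a multiple of

$$
H\lambda\,\epsilon^{\rm eff}_{\rm irred}+H^2\lambda\,\mathcal R(\mathcal G)+H^3\lambda\,\frac{\log(1/\delta)}{n}. \tag{1}
$$

Here $\mathcal R(\mathcal G)=O(1/\sqrt n)$ for linear decoders, and $\epsilon^{\rm eff}_{\rm irred}$ is an irreducible error that upstream training is meant to reduce.

Fitted Q-iteration is known to be unstable for some encoders that represent $Q^*$ exactly. This does not settle the prospects of the pipeline, because the upstream learner chooses the encoder. It could learn the dynamics and add features that stabilize the downstream fit. It could also hand those features to a better algorithm.

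We show that these remedies cannot give polynomial dependence on the horizon, although they always give subexponential dependence. We grant the upstream learner the environment, the true encoder and the complete list of tasks. It only lacks the identity of the downstream task.

**Contributions.**

- We prove an $\exp(\Omega(H^{1/3}))$ lower bound for every frozen encoder and every downstream algorithm that reads rewards through it (Theorem 1).
- We construct encoders with price $\exp(\tilde O((\ell H)^{1/3}))$ when the behavior policy mixes in $\ell$ steps, and $\exp(\tilde O(\sqrt H))$ in general (Theorem 2).
- We show that the worst-case price jumps from polynomial to $\exp(\tilde\Theta(H^{1/3}))$ between one-step and two-step mixing (Corollary 3).
- We show that freezing is responsible for this cost (Proposition 4).

## 2 Related Work

**Offline Reinforcement Learning.** Wang, Foster and Kakade (2021) prove exponential lower bounds under linear realizability and feature coverage. Wang, Wu, Salakhutdinov and Kakade (2021) study the resulting instability for pretrained features. In both works the features are given. Foster et al. (2022) and Jia et al. (2024) prove hardness under concentrability by hiding the transitions. Our transitions are known, and the learner designs its features.

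**Representations for Stability and Transfer.** Ghosh and Bellemare (2020) ask the question closest to ours. They show that suitable representations stabilize off-policy evaluation of one fixed policy. We consider control for a family of tasks. When the dynamics have low rank, frozen encoders admit polynomial guarantees (Cheng et al., 2022; Ishfaq et al., 2024). Maran and Szepesvári (2026) use auxiliary features to reduce error amplification in a single regression.

**Linear Reward Embeddings.** Forward-backward methods summarize a task by a linear embedding of its reward (Touati and Ollivier, 2021). Zheng et al. (2026) show that exact forward-backward representations need dimension at least $|\mathcal S||\mathcal A|$. Their result concerns all reward functions. Our lower bound holds even though the optimal Q-functions span a known space of dimension $O(H^{2/3})$.

**Proof Techniques.** The use of orthogonal parities comes from statistical query lower bounds (Blum et al., 1994). Our access model resembles the label-non-adaptive queries of Daniely and Feldman (2019). The upper bounds test Bellman residuals against chosen functions, as in Zanette and Wainwright (2022). They use the $\lambda^{1/p}$ cost of changing measure in $L_p$ (Munos, 2007), the classical growth of Chebyshev polynomials, and singular vectors of the transition operator (Behzadian et al., 2019). An $\exp(\tilde O(\sqrt H))$ bound for a different problem, planning in deterministic MDPs with linear optimal values, appears in Kane et al. (2023).

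**Summary.** To our knowledge, no earlier lower bound covers all frozen encoders under known dynamics, linear $Q^*$ and concentrability. Neither side of the $H^{1/3}$ characterization appears to have been known.

## 3 Preliminary

**Episodic MDP.** An environment has finite state and action spaces, a horizon $H$, transitions $P_h$, a fixed initial state $s_1$ and a Markov behavior policy $\pi_b$. Write $o_h=(s_h,a_h)$. Let $\mu_h^\pi$ be its law under a policy $\pi$, and put $\mu_h=\mu_h^{\pi_b}$. Stage-$h$ functions are considered on the states reachable at stage $h$, and their norms $\|\cdot\|_1,\|\cdot\|_2$ are taken under $\mu_h$. We write $P_hv(s,a)=\sum_{s'}P_h(s'\mid s,a)v(s')$.

**Multitask Episodic MDPs.** There are $T$ tasks in this environment, with mean rewards $r_h^t(s,a)\in[0,1]$. Observed rewards also lie in $[0,1]$. An *instance* consists of an environment, tasks and reward distributions satisfying Assumptions 1 and 2.

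**Assumption 1 (Low-rank realizability).** There is a map $\phi$ into $\mathbb R^d$ such that $Q_h^{*,t}=\langle\phi,w_h^t\rangle$ for all $h,t$. The vectors $\phi(s,a)$ and $w_h^t$ have Euclidean norm at most one.

### 3.1 Concentrability and Mixing

**Assumption 2 (Concentrability).** For some $\lambda\ge2$, we have $\mu_h^\pi\le\lambda\mu_h$ for all $\pi$ and $h$.

Apply this to a policy that follows $\pi_b$ and then plays $a$ at stage $h$. It gives $\pi_{b,h}(a\mid s)\ge1/\lambda$ at every reachable state.

An instance *mixes in $\ell$ steps* if, under $\pi_b$, the conditional law of $o_{h+\ell}$ given $o_h$ is at most $\lambda\mu_{h+\ell}$ whenever $h+\ell\le H$. This implies mixing in any larger number of steps. We assume mixing only where stated.

### 3.2 Frozen Encoders

The downstream data are $n$ independent trajectories of $\pi_b$, with rewards $R_h^l$ from an unknown task $t$.

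**Definition 1 (Frozen learner).** A frozen learner of dimension $D$ knows the instance and chooses maps $\psi_h$ into $\mathbb R^D$. It then receives all downstream states and actions, together with

$$
\hat z_h=\frac1n\sum_{l=1}^n\psi_h(o_h^l)R_h^l,\qquad h\in[H].
$$

It may process this information arbitrarily. The population version of $\hat z_h$ is $z_h^t=\mathbb E_{\mu_h}[\psi_hr_h^t]$.

Downstream fitted Q-iteration is a frozen learner. In its squared loss at stage $h$, the only term involving both the decoder $w$ and the stage-$h$ rewards is $-2\langle w,\hat z_h\rangle$. This remains true with any set of linear decoders and any regularizer or pessimism bonus that does not use rewards. Least-squares policy iteration and forward-backward task inference are also covered.

**Definition 2 (Price).** The price of an instance is the infimum of those $C$ for which one encoder of dimension at most $C$ supports frozen learners satisfying

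$$
\max_t\ \mathbb E\max_h\|\hat Q_h-Q_h^{*,t}\|_1\le \frac C{\sqrt n}\qquad\text{for every }n\ge1.
$$

The error in (1) is the $L_2$ error at stage one. It lies between the $L_1$ error at that stage and $\lambda$ times that error.

## 4 Downstream Learning with a Frozen Encoder

### 4.1 A Lower Bound for Every Encoder

**Theorem 1.** Let $H\ge3$, $2\le k\le H$ and $1\le N\le4^k$ be integers. Let $0<\theta\le1/(400Hk^2)$, and put

$$
\beta=\exp\!\Big(-\frac{H-2}{7k^2}\Big).
$$

There is an instance with $(2k+1)^2$ actions, $d\le51k^2$ and $\lambda=2(2k+1)^3$ that mixes in two steps. Its $T=2N$ tasks form $N$ pairs. Within each pair, $\|Q_1^{*,+}-Q_1^{*,-}\|_1\ge\theta$, and the two suboptimalities of any policy sum to at least $\theta$. Moreover:

**(a)** Let $\psi_h$ take values in any Hilbert space, with $\mathbb E_{\mu_h}\|\psi_h\|^2\le D$. Then some pair satisfies

$$
\sum_{h=1}^H\|z_h^+-z_h^-\|^2\le4\theta^2D\Big(\frac1N+\beta^2\Big).
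$$

**(b)** Define

$$
n_{\rm eff}=D+n\Big(\sqrt{D/N}+\beta^2\Big).
$$

If $\theta\le1/(60H\sqrt{n_{\rm eff}})$, every frozen learner of dimension $D$ has $\mathbb E\|\hat Q_1-Q_1^{*,t}\|_1\ge\theta/4$ on some task. If it outputs a policy, that policy has expected suboptimality at least $\theta/4$ on some task.

**Remarks.** Take $k=\lceil H^{1/3}\rceil$ and $N=4^k$. Then $d=O(H^{2/3})$ and $\lambda=O(H)$, while $1/N$ and $\beta$ are both $\exp(-\Omega(H^{1/3}))$.

Part (a) involves no sampling or reward noise, and it covers bounded encoders of infinite dimension. Two tasks can differ in value by $1/\mathrm{poly}(H)$ while their embeddings differ by only $\exp(-\Omega(H^{1/3}))$.

Part (b) uses bounded reward noise, which we add to the model of Manda and Bharadwaj. It says that $n$ trajectories are worth only $n_{\rm eff}$, up to polynomial factors. A term growing with $D$ is to be expected, since a sufficiently wide encoder can store the sample.

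In particular, fix a polynomial bound on $D$. Then $\theta$ can be inverse polynomial, and the error stays above $\theta/4$ until $n=\exp(\Omega(H^{1/3}))$. At that point the last two terms of (1) are negligible. However $\epsilon^{\rm eff}_{\rm irred}$ is defined, (1) can hold here only if that term is at least $1/\mathrm{poly}(H)$ for every such encoder, including $\phi$ itself.

The exponent has a simple source. On the integers, the parabola $u(j)=1-j^2/k^2$ has maximum $1$. Subtracting $(-1)^j/(2k^2)$ lowers the maximum to $1-1/(2k^2)$. In our construction the subtracted term is one of $4^k$ orthogonal parities, and a small encoder misses most of them. A function bounded by one therefore looks like a parabola of height $1+\Theta(k^{-2})$. Repeating this for $H$ stages amplifies errors by $\exp(\Theta(H/k^2))$. Balancing this against $4^k$ gives $k\asymp H^{1/3}$.

### 4.2 Matching Encoders

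Call an encoder *$A$-stable* if its coordinates have $L_2(\mu_h)$ norm at most one and all tasks $t,t'$ satisfy

$$
\max_h\|Q_h^{*,t}-Q_h^{*,t'}\|_1\le A\sum_h\|z_h^t-z_h^{t'}\|_{\ell_1}.
$$

**Theorem 2.** Put $L=\ln(2\lambda dH)$. Every instance has an $A$-stable encoder of dimension $D$, depending only on the environment and $\phi$, with the following bounds.

**(a)** In general, $A,D\le\exp(O(\sqrt H\,L))$.

**(b)** If the instance mixes in $\ell$ steps, $A,D\le\exp(O((\ell H)^{1/3}L^{4/3}))$.

**(c)** If it mixes in one step, $A=2H\sqrt\lambda$ and $D\le d+\lceil4H^2\lambda^3\rceil$.

In each case the price is at most $2AHD$, regardless of the number of tasks.

**Corollary 3.** Let $\mathfrak P_\ell(H)$ be the supremum of the price over instances with $d,\lambda\le H^2$ that mix in $\ell$ steps. Then $\mathfrak P_1(H)\le H^{O(1)}$. For every fixed $\ell\ge2$ and all sufficiently large $H$,

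$$
\exp\!\big(H^{1/3}/8\big)\ \le\ \mathfrak P_\ell(H)\ \le\ \exp\!\big(O(H^{1/3}\log^{4/3}H)\big).
$$

### 4.3 Learning without Freezing

**Proposition 4.** A learner that knows the instance and sees individual rewards can achieve

$$
\mathbb E\max_h\|\hat Q_h-Q_h^{*,t}\|_2\le H\sqrt{\frac{10\lambda\ln(eT)}n}.
$$

This follows from standard regression bounds. On our hard instance it gives $O(H^{5/3}/\sqrt n)$, so the superpolynomial cost is due to freezing. All proofs are in the appendices.

## 5 Conclusion

Sharing a low-dimensional space of optimal Q-functions does not guarantee efficient transfer through a frozen encoder. This holds even with unlimited upstream data, full coverage and two-step mixing. The table gives the worst-case constant in the rate $C/\sqrt n$, for polynomial $d$ and $\lambda$. For frozen learners, $C$ also bounds the encoder dimension.

| Learner | Mixing | Worst-case $C$ |
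|---|---|---|
| Unfrozen | Not assumed | $O(H\sqrt{\lambda\log(eT)})$ |
| Best frozen | One step | $H^{O(1)}$ |
| Best frozen | Any fixed $\ell\ge2$ | $\exp(\tilde\Theta(H^{1/3}))$ |
| Best frozen | Not assumed | Between $\exp(\Omega(H^{1/3}))$ and $\exp(\tilde O(H^{1/2}))$ |

The exponent in the last row remains open, as does the case of constant $\lambda$. Our upper bounds assume a known environment. They do not address the upstream data or computation needed to build the encoder.

## Appendix A. The Instance of Theorem 1

**Environment.** Put $M=2k+1$ and $\eta=1/(2k^2)$. For integers $|j|\le k$, define

$$
u(j)=1-\frac{j^2}{k^2},\qquad F(j)=\frac{u(j)-\eta(-1)^j}{1-\eta}.
$$

We have $F(0)=1$, and $0\le u(j)\le1-2\eta$ for $j\ne0$. Hence $|F|\le1$.

After stage one, a state is a tuple $(b,x,x^1,\dots,x^M)$. It consists of a sign $b$, a current point $x\in\{\pm1\}^{4k}$, and $M$ candidate points in the same cube. An action is a pair $(j,i)\in\{-k,\dots,k\}\times[M]$.

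Under this action the next sign has mean $bF(j)$, and the next current point is $x^i$. From $s_1$, the next sign has mean $\operatorname{sgn}(j)$, with $\operatorname{sgn}(0)=0$, and the next current point is uniform. New candidates are always uniform. All these draws are independent. The behavior policy is uniform.

**Coverage and mixing.** By symmetry and induction, $\mu_h$ is uniform for $h\ge2$.

Under any policy, the current point is either uniform or selected from $M$ uniform candidates. Its density relative to the uniform law is therefore at most $M$. The new candidates are independent of $(b,x)$. The sign contributes a factor of at most $2$ and the action a factor of at most $M^2$. Thus $\lambda=2M^3$ is valid. If a single distribution for all stages is preferred, $(\mu_1+\mu_2)/2$ costs another factor of two.

Under $\pi_b$, conditional on $o_h$, the coordinates of $o_{h+2}$ other than the sign are jointly uniform. The conditional density is at most $2$, which proves two-step mixing.

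**Parities.** Choose $N$ distinct sets $I\subset[4k]$ of size $2k$. This is possible because $\binom{4k}{2k}\ge4^k$. For each, put

$$
y(x)=\tfrac12\sum_{p\in I}x_p\in\{-k,\dots,k\},\qquad \chi_I(x)=(-1)^{y(x)}=(-1)^k\prod_{p\in I}x_p.
$$

The functions $\chi_I$ have mean zero and are orthonormal under the uniform law. Also $\mathbb Ey^2=k/2$ and $\Pr(y=0)=\binom{2k}k4^{-k}\ge1/(2\sqrt k)$.

The minimum of the $y(x^i)^2$ is at most $y(x^1)^2$, and it vanishes if any other candidate has $y=0$. Consequently

$$
\omega:=\mathbb E\min_iy(x^i)^2\le\frac k2\Big(1-\frac1{2\sqrt k}\Big)^{2k}\le\frac k2e^{-\sqrt k}\le2e^{-2}<\frac13.
$$

The number $\omega$ does not depend on $I$. Define

$$
g=\frac{\mathbb E\max_i u(y(x^i))}{1-\eta}=\frac{1-\omega/k^2}{1-\eta}\ge1+\frac1{6k^2},\qquad \alpha_h=\theta g^{-(h-2)}.
$$

Since $\ln g\ge1/(6k^2+1)\ge1/(7k^2)$, we have

$$
\alpha_H\le\theta\beta,\qquad \eta^2\sum_{h\ge2}\alpha_h^2\le\frac{6k^2+1}{4k^4}\,\theta^2\le\theta^2. \tag{2}
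$$

**Tasks.** Tasks are indexed by $(I,\sigma)$ with $\sigma=\pm1$. Let $\gamma=1/(100Hk^2)$ and $c_h=(H+1-h)/(4H)$. Define the integer-valued penalty

$$
J(s,a)=(j-y(x))^2+y(x^i)^2\in[0,5k^2].
$$

For $2\le h\le H$, put

$$
Q_h(s,a)=c_h-\gamma J(s,a)+\sigma\alpha_h\,bF(j)\,u(y(x^i)). \tag{3}
$$

The last term has absolute value at most $\theta\le\gamma/4$. Every maximizing action must therefore minimize $J$. It has $j=y(x)$ and selects a candidate with the least $y(x^i)^2$. Thus

$$
V_h(s):=\max_aQ_h(s,a)=c_h-\gamma\min_iy(x^i)^2+\sigma\alpha_h\,bF(y(x))\max_iu(y(x^i)).
$$

For $2\le h<H$, independence of the new candidates and the identity $g\alpha_{h+1}=\alpha_h$ give

$$
P_hV_{h+1}(s,a)=c_{h+1}-\gamma\omega+\sigma\alpha_h\,bF(j)\big[u(y(x^i))-\eta\chi_I(x^i)\big].
$$

Set $r_1=1/(4H)+\gamma\omega$, $r_H=Q_H$, and

$$
r_h=\frac1{4H}+\gamma\omega-\gamma J+\sigma\alpha_h\eta\,bF(j)\chi_I(x^i)\qquad(2\le h<H). \tag{4}
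$$

Then $Q_h=r_h+P_hV_{h+1}$, so (3) is the optimal Q-function. All mean rewards lie in $[1/(8H),1/(2H)]$.

Since $\mathbb EF(y)=(1-1/(2k))/(1-\eta)$, the first stage has

$$
Q_1^*(s_1,(j,i))=\tfrac14+\sigma\theta'\operatorname{sgn}(j),\qquad \theta'=\theta g\Big(1-\frac1{2k}\Big)\in\Big[\frac{3\theta}4,\theta\Big].
$$

The tasks $(I,+)$ and $(I,-)$ are therefore at $L_1$ distance $2\theta'\cdot2k/(2k+1)\ge\theta$. The losses of any first action in these two tasks sum to $2\theta'\ge\theta$.

**Realizability.** All optimal Q-functions are linear in

$$
\Big(1,\ \operatorname{sgn}(j)\mathbf 1_{s=s_1},\ \frac{j^2}{k^2},\ \frac jkx,\ x\otimes x,\ x^i\otimes x^i,\ bF(j),\ bF(j)\,x^i\otimes x^i\Big),
$$

where entries involving $b$, $x$ or $x^i$ are zero at $s_1$. There are $d=48k^2+4k+4\le51k^2$ entries, all in $[-1,1]$.

The constant coefficient is at most $1/4$. The absolute values of the other coefficients sum to at most $5\gamma k^2+2\theta\le0.06/H$. Obtain $\phi$ by dividing the first entry by $\sqrt2$ and the others by $\sqrt{2d}$. Then $\|\phi\|\le1$. Because $k\le H$, every decoder has squared norm at most $1/8+2d(0.06/H)^2<1$.

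**Noise.** Add to each mean reward independent noise with density $\rho(\xi)=8H\cos^2(4\pi H\xi)$ on $|\xi|\le1/(8H)$. Observed rewards lie in $[0,1]$. The function $\sqrt\rho$, extended by zero, is absolutely continuous, and its squared derivative integrates to $16\pi^2H^2$. Hence, for every real $v$,

$$
\int\big(\sqrt{\rho(\xi-v)}-\sqrt{\rho(\xi)}\big)^2d\xi\le160H^2v^2. \tag{5}
$$

## Appendix B. Proof of Theorem 1a

Let $\Delta_h^I=r_h^{I,+}-r_h^{I,-}$. By (2)–(4),

$$
\Delta_1^I=0,\qquad \Delta_h^I=2\alpha_h\eta\,bF(j)\chi_I(x^i)\quad(2\le h<H),\qquad|\Delta_H^I|\le2\theta\beta. \tag{6}
$$

The functions $\chi_I(x^i)$ are orthonormal under $\mu_h$. Bessel's inequality, applied in each coordinate of $\psi_h$, gives

$$
\sum_I\big\|\mathbb E[\psi_h\,bF(j)\chi_I(x^i)]\big\|^2\le\mathbb E\|\psi_h\|^2\le D.
$$

By (2), the average over $I$ of $\sum_{h<H}\|\mathbb E[\psi_h\Delta_h^I]\|^2$ is at most $4\theta^2D/N$. By Cauchy–Schwarz, stage $H$ contributes at most $4\theta^2\beta^2D$. Some $I$ is no larger than the average. ∎

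## Appendix C. Proof of Theorem 1b

Condition on all sampled states and actions and on the learner's randomness. Their joint law does not depend on the task.

Let $Z_h$ be the $n\times D$ matrix with rows $\psi_h(o_h^l)$, and let $\Pi_h$ be the orthogonal projection onto its column space. Let $v_h^I\in\mathbb R^n$ list the values of $\Delta_h^I$ on the sample.

Since $Z_h^\top v_h^I=Z_h^\top\Pi_hv_h^I$, the learner's input under $(I,+)$ can be generated from $(I,-)$ by shifting the stage-$h$ noise by $\Pi_hv_h^I$. Squared Hellinger distance, normalized as in (5), is subadditive over products and bounds squared total variation. Let $\mathrm{TV}_I$ be the total variation distance between the learner's full inputs under the two tasks. Removing the conditioning with Jensen's inequality gives

$$
\mathrm{TV}_I^2\le160H^2\sum_h\mathbb E\|\Pi_hv_h^I\|^2. \tag{7}
$$

Fix $2\le h<H$. Put $\Gamma=N^{-1}\sum_Iv_h^I(v_h^I)^\top$ and $\kappa=4\alpha_h^2\eta^2$. By (6), the diagonal entries of $\Gamma$ are at most $\kappa$. Each off-diagonal entry has absolute value at most

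$$
\kappa\Big|\frac1N\sum_I\chi_I(X)\chi_I(X')\Big|
$$

for two independent uniform points $X,X'$. By orthonormality, its second moment is at most $\kappa^2/N$.

The matrix $\Pi_h$ has nonnegative diagonal, trace at most $D$ and Frobenius norm at most $\sqrt D$. Treating the diagonal and off-diagonal parts of $\Gamma$ separately, we obtain

$$
\frac1N\sum_I\mathbb E\|\Pi_hv_h^I\|^2=\mathbb E\operatorname{tr}(\Pi_h\Gamma)\le\kappa\Big(D+n\sqrt{D/N}\Big).
$$

At the last stage, $\|\Pi_Hv_H^I\|^2\le4n\theta^2\beta^2$. Equations (2) and (7) now yield

$$
\frac1N\sum_I\mathrm{TV}_I^2\le640H^2\theta^2n_{\rm eff}<\frac14.
$$

Choose $I$ with $\mathrm{TV}_I\le1/2$. For any output, its losses in the two tasks sum to at least $\theta$. This holds both for estimation error and for policy suboptimality. The two expected losses therefore sum to at least $\theta(1-\mathrm{TV}_I)\ge\theta/2$. ∎

The same proof allows the encoder to depend on the downstream states and actions.

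## Appendix D. Proof of Theorem 2a

**From stability to price.** Output the optimal Q-functions of a task $\hat t$ minimizing $\sum_h\|\hat z_h-z_h^{\hat t}\|_{\ell_1}$. Each coordinate of $\hat z_h$ has variance at most $1/n$. The triangle inequality gives

$$
\mathbb E\sum_h\|z_h^{\hat t}-z_h^t\|_{\ell_1}\le2HD/\sqrt n.
$$

For $A\ge1$, the price is thus at most $2AHD$. It remains to construct stable encoders.

**Notation.** In Appendices D–F, fix two tasks. Let $e_h$ be the difference of their optimal Q-functions and $\Delta_h$ the difference of their mean rewards. Put

$$
\varepsilon_h=\|e_h\|_1,\qquad\tau=\sum_h\|\mathbb E[\psi_h\Delta_h]\|_{\ell_1},\qquad e_{H+1}=0.
$$

The Bellman equations give

$$
f_h:=e_h-\Delta_h=P_h(V_{h+1}^{*,t}-V_{h+1}^{*,t'}),\qquad|f_h|\le P_h\max_a|e_{h+1}|. \tag{8}
$$

Expectations are under $\pi_b$ unless indicated otherwise. Let $B=2\lambda dH\ge4$, so that $L=\ln B$.

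**Weights.** Apply Auerbach's lemma to the span of the coordinates of $\phi$ in $L_1(\mu_h)$. It supplies a basis $\zeta_{h,i}$ of unit-norm functions such that every $e=\sum_iv_i\zeta_{h,i}$ satisfies $\max_i|v_i|\le\|e\|_1$. Pad the basis with zeros to length $d$. Define $W_{H+1}=0$ and

$$
W_h=1+\sum_i|\zeta_{h,i}|+P_h\max_aW_{h+1}.
$$

This is the optimal Q-function for the reward $1+\sum_i|\zeta_{h,i}|$. Apply concentrability to the policy that follows $\pi_b$ through stage $h$ and is then greedy for $W$. It gives

$$
\mathbb EW_h\le H(1+\lambda d)\le B.
$$

Put $\bar\zeta_{h,i}=\zeta_{h,i}/W_h$ and $\bar e_h=e_h/W_h$. Then $|\bar\zeta_{h,i}|\le1$ and $|\bar e_h|\le\varepsilon_h$.

**The encoder of degree $p$.** Fix a stage $j$. For each $h\le j$, consider every ordered product of $p$ entries, with repetition, from the list

$$
1,\quad\bar\zeta_{h,1}(o_h),\dots,\bar\zeta_{h,d}(o_h),\quad\bar\zeta_{j,1}(o_j),\dots,\bar\zeta_{j,d}(o_j).
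$$

The conditional expectations of these products given $o_j$ are the coordinates of $\psi_j$. They are bounded by one, and there are at most $H(2d+1)^p\le B^{p+1}$ of them.

Expanding in the Auerbach bases shows that, for $h\le j$ and nonnegative integers $a+b\le p$,

$$
\big|\mathbb E[\bar e_h(o_h)^a\,\bar e_j(o_j)^b\,\Delta_j(o_j)]\big|\le\varepsilon_h^a\varepsilon_j^b\,\tau. \tag{9}
$$

**Lemma 5.** Let $G$ be an even convex polynomial with $G(0)=0$, and let $m>0$. Put $Y_h=W_hG(\bar e_h/m)$, evaluated at $o_h$, and $Y_{H+1}=0$. Then

$$
Y_h\le\lambda\,\mathbb E[Y_{h+1}\mid o_h]+G'(\bar e_h/m)\,\Delta_h/m.
$$

*Proof.* The tangent inequality for $G$ gives

$$
Y_h\le W_hG\Big(\frac{f_h}{mW_h}\Big)+G'(\bar e_h/m)\,\Delta_h/m.
$$

If $h=H$, the first term vanishes. Otherwise let $a(s')$ maximize $|e_{h+1}(s',\cdot)|$, and set

$$
\varrho(s')=\frac{P_h(s'\mid o_h)\,W_{h+1}(s',a(s'))}{W_h(o_h)}.
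$$

These weights sum to at most one. By (8), $|f_h|/W_h\le\sum_{s'}\varrho(s')|\bar e_{h+1}(s',a(s'))|$. The function $G$ is nonnegative and nondecreasing on $[0,\infty)$. Jensen's inequality, with the remaining weight placed at zero, bounds the first term by

$$
\sum_{s'}P_h(s'\mid o_h)\,Y_{h+1}(s',a(s')).
$$

Finally, $\pi_b$ plays $a(s')$ with probability at least $1/\lambda$. ∎

**Error propagation.** Let $r$ be an even integer with $2\le r\le p$. Put $\mathcal N_h=(\mathbb EW_h\bar e_h^{\,r})^{1/r}$ and $\mathcal N_{H+1}=0$. Hölder's inequality gives $\varepsilon_h\le B\mathcal N_h$, while $|\bar e_h|\le\varepsilon_h$ gives $\mathcal N_h\le B\varepsilon_h$.

Apply Lemma 5 with $G(x)=x^r$ and $m=1$. Together with (9), it yields

$$
\mathcal N_h^r\le\lambda\mathcal N_{h+1}^r+r(B\mathcal N_h)^{r-1}\tau.
$$

If $\mathcal N_h>\lambda^{1/r}\mathcal N_{h+1}$, dividing by $\mathcal N_h^{r-1}$ gives

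$$
\mathcal N_h\le\lambda^{1/r}\mathcal N_{h+1}+rB^{r-1}\tau.
$$

In the other case this inequality is immediate. Iterating it shows that, for $j\le h'\le H+1$,

$$
\varepsilon_j\le\lambda^{(h'-j)/r}\big(B^2\varepsilon_{h'}+rHB^r\tau\big). \tag{10}
$$

Take $h'=H+1$ and $r=p=2\lceil\sqrt H\rceil$. This proves part (a). ∎

## Appendix E. Proof of Theorem 2b

If $\ell^2L^2>H$, part (a) already gives the bound. Otherwise put

$$
\delta=\Big(\frac{\ell^2L^2}H\Big)^{2/3}\in[1/H,1],\qquad q=\Big\lceil\frac{5\ell L}{\sqrt\delta}\Big\rceil,\qquad p=4q+4,\qquad\Lambda=8\lambda^{2\ell+2}B.
$$

Use the encoder of degree $p$, and note that $p\ge2\ell$. If $\tau=0$, (10) shows that all errors vanish. We therefore assume $\tau>0$.

**A convex polynomial.** Let $C_q$ be the Chebyshev polynomial of the first kind of degree $q$. Define $G$ by $G''=C_q^2$ and $G(0)=G'(0)=0$. It is even and convex, of degree $2q+2$. We need three further properties.

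1. The absolute coefficients of each of $G$ and $G'$ sum to at most $9^q$. Indeed, the Chebyshev recurrence bounds the corresponding sum for $C_q$ by $3^q$.

2. We have $|x|\le2+G(x)$. For $|x|\ge1$, this follows from $C_q(x)^2\ge1$, which gives $G(x)\ge(|x|-1)^2/2$.

3. For every $x$,

$$
G\Big(\frac x{1+2\delta}\Big)\le\frac12+\frac{G(x)^2}\Lambda. \tag{11}
$$

To prove (11), note that $G\le1/2$ on $[-1,1]$. This settles $|x|\le1+2\delta$. Next, $\cosh\sqrt\delta\le1+\delta$ implies $C_q(1+\delta)\ge e^{q\sqrt\delta}/2$. Integrating $G''$ twice over $[1+\delta,1+2\delta]$ gives

$$
G(1+2\delta)\ge\frac{\delta^2}8e^{2q\sqrt\delta}\ge\frac{B^{10\ell}}{8H^2}\ge\Lambda.
$$

For $|x|>1+2\delta$, the left side of (11) is therefore at most $G(x)\le G(x)^2/\Lambda$.

**Induction.** For $h\le H+1$, define

$$
m_h=B^{7p}\,\tau\,(1+2\delta)^{\lceil(H+1-h)/\ell\rceil}.
$$

We prove by backward induction that

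$$
\mathbb E\big[W_hG(\bar e_h/m_h)\big]\le B, \tag{12}
$$

where the left side is zero at $h=H+1$. By property 2, (12) implies $\varepsilon_h\le3Bm_h$.

Fix $h\le H$. Let $h'=\min(h+\ell,H+1)$ and $m=m_{h'}$, so that $m_h=(1+2\delta)m$. Apply (10) with $r=2\ell$ and use the induction hypothesis at $h'$. For $h\le j<h'$,

$$
\varepsilon_j\le\sqrt\lambda\,\big(3B^3m+2\ell HB^{2\ell}\tau\big)\le B^5m.
$$

Put $Z=G(\bar e_h(o_h)/m)\ge0$. The degrees of $G$ and $G'$ sum to less than $p$. Property 1 and (9) therefore give

$$
\frac1m\big|\mathbb E[Z\,G'(\bar e_j/m)\,\Delta_j]\big|\le81^qB^{5p}\frac\tau m\le B^{-p}\le\frac1{\ell\lambda^\ell}. \tag{13}
$$

Apply Lemma 5 at stages $h,\dots,h'-1$ with this $G$ and $m$. Multiply each inequality by $Z$ and take expectations. The Markov property and (13) yield

$$
U:=\mathbb E[W_hZ^2]=\mathbb E[ZY_h]\le\lambda^\ell\,\mathbb E[ZY_{h'}]+1.
$$

If $h'\le H$, mixing and the induction hypothesis give $\mathbb E[Y_{h'}\mid o_h]\le\lambda B$. This also holds if $h'=H+1$. Since $W_h\ge1$, we have $\mathbb EZ\le\sqrt U$. Hence

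$$
U\le\lambda^{\ell+1}B\sqrt U+1,\qquad\text{so}\qquad U\le4\lambda^{2\ell+2}B^2=\frac{\Lambda B}2.
$$

By (11),

$$
\mathbb E\big[W_hG(\bar e_h/m_h)\big]\le\frac B2+\frac U\Lambda\le B.
$$

This completes the induction.

We may thus take $A=3B^{7p+1}\exp(2\delta(H/\ell+1))$, and $D\le B^{p+1}$. Both $pL$ and $\delta H/\ell$ are $O((\ell H)^{1/3}L^{4/3})$. ∎

## Appendix F. Proof of Theorem 2c

We first record a standard consequence of concentrability. If $e_{H+1}=0$ and $|e_h|\le|\xi_h|+P_h\max_a|e_{h+1}|$ for all $h$, then

$$
\max_h\|e_h\|_2\le\sqrt\lambda\sum_j\|\xi_j\|_2. \tag{14}
$$

To see this, let $\pi$ be greedy for $|e|$. Unrolling gives $|e_h|\le\sum_{j\ge h}\mathbb E_\pi[\,|\xi_j|\mid o_h]$. Now apply Jensen's inequality to each term. Then apply Assumption 2 to the policy that follows $\pi_b$ through stage $h$ and $\pi$ afterwards.

Let $\nu_{h+1}$ be the state marginal of $\mu_{h+1}$. One-step mixing gives $P_h(s'\mid o)\le\lambda\nu_{h+1}(s')$. The squared Hilbert–Schmidt norm of $P_h:L_2(\nu_{h+1})\to L_2(\mu_h)$ is therefore

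$$
\sum_o\mu_h(o)\sum_{s'}\frac{P_h(s'\mid o)^2}{\nu_{h+1}(s')}\le\lambda.
$$

Put $D_0=\lceil4H^2\lambda^3\rceil$. Let $\psi_h$ list an orthonormal basis for the span of the coordinates of $\phi$ and the leading $D_0$ left singular functions of $P_h$. Use all singular functions if there are fewer, and none at stage $H$. The orthogonal projection $\Pi_h$ onto this span satisfies $\|(\mathrm{Id}-\Pi_h)P_h\|\le\sqrt{\lambda/D_0}$ for $h<H$.

Since $e_h=\Pi_he_h$, we have $e_h=f_h+\xi_h$ with $\xi_h=\Pi_h\Delta_h-(\mathrm{Id}-\Pi_h)f_h$. Because $\pi_b\ge1/\lambda$, the difference of the next-stage value functions has $L_2(\nu_{h+1})$ norm at most $\sqrt\lambda\|e_{h+1}\|_2$. Consequently

$$
\|\xi_h\|_2\le\tau+\frac\lambda{\sqrt{D_0}}\|e_{h+1}\|_2.
$$

Equations (8) and (14) give $\max_h\|e_h\|_2\le H\sqrt\lambda\,\tau+\frac12\max_h\|e_h\|_2$. Rearranging proves the claim. ∎

## Appendix G. Proofs of Corollary 3 and Proposition 4

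**Proof of Corollary 3.** The upper bounds follow from Theorem 2.

For the lower bound, apply Theorem 1 with $k=\lceil H^{1/3}\rceil$, $N=4^k$ and $\theta=\beta/(120H)$. For large $H$, this $\theta$ is admissible and $d,\lambda\le H^2$. Moreover,

$$
\beta=\exp\!\big(-(1/7-o(1))H^{1/3}\big),\qquad N^{-1/2}=2^{-k}\le\beta^4,
$$

where the last inequality uses $\ln2>4/7$.

Suppose that an encoder of dimension $D\le C$ achieves error $C/\sqrt n$ for every $n$. If $C>\beta^{-2}$, the bound follows. Otherwise take $n=\lfloor\beta^{-4}\rfloor$. Then $\sqrt{D/N}\le\beta^3$, so $n_{\rm eff}\le3\beta^{-2}$ and Theorem 1(b) applies. For large $H$, it gives

$$
C\ge\frac{\theta\sqrt n}4\ge\frac1{960H\beta}\ge\exp(H^{1/3}/8).\qquad∎
$$

**Proof of Proposition 4.** At each stage, choose $\hat r_h$ from the $T$ candidate mean rewards by least squares.

Consider a candidate at squared $L_2$ distance $v$ from the truth. Its excess loss on one observation has mean $v$, absolute value at most one, and second moment at most $4v$. By Bernstein's inequality, it is selected with probability at most $e^{-nv/10}$. A union bound and integration of the tail give

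$$
\mathbb E\|\hat r_h-r_h^t\|_2^2\le\frac{10\ln(eT)}n.
$$

Let $\hat Q$ be the optimal Q-function for $\hat r$ in the known environment. Apply (14) with $e_h=\hat Q_h-Q_h^{*,t}$ and $\xi_h=\hat r_h-r_h^t$, and take expectations. ∎
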